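# Subset verification and search with arc queries in causal DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data determines a causal DAG only up to Markov equivalence, and the missing edge directions must be obtained at some cost. Choo and Shiragur studied how many interventions it takes to orient a given set of $t$ target edges. In their model, the problem is easy when the DAG is known (subset verification), while deterministic algorithms can be off by a factor of about $t$ when it is unknown (subset search).

We ask what happens when one pays for single edge directions, as when consulting an expert, and find that both conclusions are reversed. Subset verification becomes NP-hard. We give a $(1+o(1))\ln t$ approximation and show that the leading constant is optimal unless P = NP. For subset search, we give a deterministic polynomial time algorithm whose worst-case cost, on every essential graph and every target set, is within a factor $O(\log t)$ of the best possible. This holds even against algorithms that are randomized, computationally unbounded and allowed to err. The logarithmic factor is again necessary unless P = NP.

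## 1 Introduction

Under faithfulness and causal sufficiency, observations reveal the essential graph of a causal DAG, in which some edges remain unoriented. Often only a few of these edges matter. Choo and Shiragur [CS23] therefore studied how to orient a set $T$ of *target edges* using few interventions.

Interventions are not the only source of directions. A domain expert, or a study of one pair of variables, may report the direction of a single edge, and the Meek rules then propagate the answer [Mee95, LPZ+23]. We call such a request an *arc query*.

Sets of known arcs appear in [CS23] as a proof device. That paper writes $R(G,S)$ for the arcs of $G$ that follow from a set $S$ of arcs, and shows that $S$ can be replaced by a forest. It also suggests that the cost of $T$ is governed by a number of "independent target edges", which it leaves undefined. This raises a question: *how few arcs suffice to force all of $T$, and can one find them without knowing $G$?*

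**Definition 1 (Subset verification with arc queries).** Given a DAG $G$ and target edges $T$, find a smallest set $S$ of arcs of $G$ such that $R(G,S)$ orients every edge of $T$. Its size is denoted $\mu(G,T)$.

**Definition 2 (Subset search with arc queries).** Given the essential graph of an unknown DAG $G^*$ and target edges $T$, determine the directions of $T$ using as few adaptive arc queries as possible.

Queries outside $T$ are allowed, and they can help a great deal. Let $G$ be a complete DAG on $n$ vertices, and let $T$ join its first half to its second half. None of these $n^2/4$ arcs follows from the others, yet the $n-1$ arcs of the Hamiltonian path force them all.

### 1.1 Our Contributions

Write $t=|T|$.

#### 1.1.1 Subset verification

We approximate $\mu(G,T)$ within a factor $\ln t+O(\sqrt{\ln t})$ in polynomial time. Achieving $(1-\varepsilon)\ln t$ is NP-hard, even when $T$ is a star, which a single intervention would orient.

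#### 1.1.2 Subset search

Let $\mu^{\max}(T)$ be the largest value of $\mu(G,T)$ over the equivalence class. We give a deterministic polynomial time algorithm that makes $O(\log t)\cdot\mu^{\max}(T)$ queries. The same algorithm is within $O(\log t)$ of the worst-case cost of every bounded-error randomized algorithm. Neither factor depends on the size of the graph. The first is tight unconditionally, and the second is tight for deterministic polynomial time unless P = NP.

The table compares the worst-case ratios in the two models. Here $n$ is the number of vertices and $\omega$ is the largest clique size.

| Task | Atomic interventions | Arc queries |
|---|---|---|
| Verification in polynomial time | exact [CS23] | $(1\pm o(1))\ln t$ |
| Deterministic search, against the largest verification number in the class | $\Omega(t)$ [CS23] | $\Theta(\log t)$ |
| Deterministic search, against the best randomized search | $\Omega(t/\log^2 t)$ [CS23, SZU23] | $O(\log t)$ |
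| Randomized search, against the verification number of $G^*$ | $O(\log n\log\omega)$ [SZU23] | $\Theta(t)$ |

The search algorithm rests on a dichotomy: either some query makes progress under both of its answers, or the class contains a DAG in which no arc makes much progress.

### 1.2 Organization

Section 2 gives notation and earlier work. Section 3 states the results, and Section 4 describes the search algorithm. Section 5 lists open questions. Proofs not given in the main text are in Appendix A.

## 2 Preliminaries and related work

### 2.1 Basic graph definitions

We write $u\sim v$ for adjacency and $N[v]$ for the set consisting of $v$ and its neighbors. An *arc* $s=a\to b$ is an edge together with a direction. Its *tail* is $a$, its *head* is $b$, and its reverse is $\bar s$. We identify a DAG with its set of arcs.

A DAG is *moral* if it has no v-structure, that is, if the parents of each vertex form a clique. A path is *induced* if it has no chord. A vertex is *simplicial* if its neighbors form a clique.

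We use four published facts.

- **(F1)** The unoriented edges of an essential graph form a chordal graph. The DAGs of the class are obtained exactly by giving this graph an acyclic moral orientation. The same holds for interventional essential graphs [AMP97; HB12, Propositions 15 and 16].
- **(F2)** A chordal graph is complete or has two non-adjacent simplicial vertices [Dir61].
- **(F3)** On a universe of at most $t$ elements, greedy set cover uses at most $H_t=\sum_{i\le t}1/i$ times the value of any fractional cover [Lov75].
- **(F4)** For every $\varepsilon>0$, it is NP-hard to approximate set cover on $m$ elements within $(1-\varepsilon)\ln m$ [DS14].

### 2.2 Arc queries and verifying sets

By (F1), we may discard every edge that is already oriented. An instance is then a chordal graph $\Gamma=(V,E)$ and a nonempty set $T\subseteq E$. The equivalence class is the set $\mathcal M$ of moral DAGs with skeleton $\Gamma$.

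A set $S$ of arcs is *consistent* if some $G\in\mathcal M$ contains it. In that case, let
$$R(S)=\bigcap\{G\in\mathcal M: S\subseteq G\}.$$
Since the Meek rules are complete [Mee95], this is the set $R(G,S)$ of [CS23] for any $G\supseteq S$. We write $R(s)$ for $R(\{s\})$. A *verifying set* for $(G,T)$ is a set $S\subseteq G$ such that $R(S)$ orients $T$.

We compare search algorithms with three benchmarks.

- $\mu^{\max}(T)=\max_{G\in\mathcal M}\mu(G,T)$.
- $\mathrm{Det}(T)$ is the least worst-case number of queries of a correct deterministic algorithm.
- $\mathrm{Rand}(T)$ is the least worst-case expected number of queries of a randomized algorithm that, for every $G^*\in\mathcal M$, reports all directions of $T$ correctly with probability at least $2/3$.

These algorithms may be tailored to $(\Gamma,T)$ and may run in unlimited time. Both $\mu^{\max}(T)$ and $\mathrm{Rand}(T)$ are at most $\mathrm{Det}(T)$.

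### 2.3 Related work

The closest work is [CS23], whose forest lemma implies that $\mu(G,T)$ is less than the number of endpoints of $T$. For interventions, Shiragur, Zhang and Uhler [SZU23] bypass the deterministic search lower bound by randomizing. The largest verification number in the class serves as a benchmark in [CS23b]. We know of no earlier approximation algorithms or hardness results for Definitions 1 and 2 on general essential graphs.

The consequences of a *given* set of arcs are well studied. Fang, Zhao, Liu and He [FZLH22] find the unique smallest set whose closure *equals* a prescribed closed set. In the example of Section 1, this set is all of $T$.

Safaeian, Salehkaleybar and Tabandeh [SST22] decompose the Meek closure, applying rules R1 and R4 arc by arc and separately from R2. Corollary 5 below is a decomposition of that kind, and we do not claim the idea as new. Criteria related to Theorem 4, for arc sets that are already closed under local implications, appear in [BHZ15, Theorem 4.4] and [CCS26, Lemma 33]. Our shadows are another view of the critical sets of [FH20], and our proof uses the elimination scheme of [DT92].

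Special cases of Definition 2 are classical. On a tree with $T=E$, it is search by edge queries [BFN99]. On a complete graph, it is local sorting [GKKS93]. Searching for acyclic orientations [ATT95] and generalized sorting [DM26] use the same queries under different promises.

Charging balanced queries to certificates is a standard idea in exact learning [Heg95, GB10]. The general bounds there lose a factor $\log|\mathcal M|$ or require submodularity. The number of oriented targets is not submodular, since two arcs of a triangle can force the third when neither does alone. Our lower bound on $\mathrm{Rand}$ follows the randomized certificate argument of [Aar08]. Set cover was used to prove hardness of decision tree problems in [LN04].

## 3 Results

We first describe how known arcs interact. This gives a small linear program that drives both algorithms. We then state the guarantees and the matching lower bounds.

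### 3.1 Arcs interact only through transitivity

**Definition 3 (Shadows and clashes).** The *shadow* $\mathrm{Sh}(a\to b)$ is the set of last vertices of induced paths of $\Gamma$ that begin with $a,b$. Two arcs *clash* if the tail of each lies in the shadow of the other.

Equivalently, $\mathrm{Sh}(a\to b)$ is the component of $b$ in $\Gamma-(N[a]\setminus\{b\})$. So shadows can be computed in polynomial time, and $\mathrm{Sh}(a\to b)\cap N[a]=\{b\}$. Every arc clashes with its reverse.

**Theorem 4.** A set of arcs is consistent if and only if it has no directed cycle and no two of its arcs clash.

**Corollary 5.** Every single arc $s$ is consistent, and $e\in R(s)$ if and only if $\bar e$ clashes with $s$. For every consistent $S$,
$$R(S)=\bigcup_{s\in S}R(s)\ \cup\ \{u\to v:\ u\sim v\text{ and }S\text{ contains a directed path from }u\text{ to }v\}.$$

The directed paths here use arcs of $S$ itself. Derived arcs never need to be combined.

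For interventions, the oriented sets simply take unions [GSKB18, CS23]. Corollary 5 gives the exact correction to that rule for arc sets.

On a complete graph we have $R(s)=\{s\}$, so only the second term matters. A verifying set must then connect the endpoints of every target, and one directed path through each component of $T$ suffices. So on a complete DAG, $\mu(G,T)$ is the rank of $T$ in the graphic matroid, which is literally a number of independent target edges.

### 3.2 Subset verification with arc queries

Fix $G\in\mathcal M$. For a target $e$ and an endpoint $z$ of $e$, define
$$W(e,z)=\{s\in G:\ R(s)\text{ orients }e,\text{ or }s\text{ is incident to }z\}.$$
Let $\lambda(G,T)$ be the value of the linear program
$$\min\sum_{s\in G}x_s\quad\text{subject to}\quad x\ge0,\qquad \sum_{s\in W(e,z)}x_s\ge1\quad\text{for all }e\in T,\ z\in e.\tag{1}$$

**Lemma 6.** For every $G\in\mathcal M$, we have $1\le\lambda(G,T)\le\min\{\mu(G,T),\,3\,\mathrm{Rand}(T)\}$.

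**Theorem 7.** Given $G$ and $T$, one can compute in polynomial time a verifying set of size at most
$$\big(H_t+3\sqrt{H_t}+4\big)\cdot\mu(G,T).$$

### 3.3 Subset search with arc queries

As suggested in [CS23] for interventions, the right benchmark for search is an algorithm that does not know $G^*$. With arc queries, even randomized algorithms cannot compete with $\mu(G^*,T)$.

**Lemma 8.** Let $\Gamma$ be a star with $t$ edges and let $T=E$. Every always-correct randomized algorithm makes at least $(t+1)/2$ expected queries on some $G^*$ with $\mu(G^*,T)=1$.

Our main result is the following.

**Theorem 9.** There is a deterministic polynomial time algorithm that, for every $\Gamma$, $T$ and $G^*\in\mathcal M$, orients $T$ using at most
$$15\,\lceil\log_2 2t\rceil\cdot\min\{\mu^{\max}(T),\ 3\,\mathrm{Rand}(T)\}$$
arc queries. If $T$ is the edge set of a node-induced subgraph, it uses $O\big(\mu^{\max}(T)\log(2t/\mu^{\max}(T))\big)$ queries.

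By the next lemma, the second bound is tight over the whole range of $\mu^{\max}(T)$. The bound $O(\mu^{\max}(T)\log t)$ is tight in the range $\mu^{\max}(T)\le t^{1-\Omega(1)}$.

**Lemma 10.** For all $k\ge1$ and $r\ge2$, there is an instance with $T=E$, $t=kr$ and $k\le\mu^{\max}(T)\le2k$ such that $\mathrm{Rand}(T)\ge(k\log_2(r+1)-1)/6$.

### 3.4 Hardness of approximation

**Theorem 11.** Fix $\varepsilon>0$ and assume P ≠ NP. No deterministic polynomial time algorithm achieves either of the following for all large $t$:

1. finding a verifying set of size at most $(1-\varepsilon)\ln t\cdot\mu(G,T)$;
2. solving subset search with at most $(1-\varepsilon)\ln t\cdot\mathrm{Det}(T)$ queries.

This holds even if $\Gamma$ is a split graph and $T$ is the edge set of an induced star.

## 4 Searching with balanced queries

Given weights $w:E\to\mathbb R_{\ge0}$, the *gain* $g(s)$ of an arc $s$ is the total weight of the edges oriented by $R(s)$. Call an edge *balanced* if both of its directions have gain greater than 1.

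If no edge is balanced, an adversary would like to answer every query with the direction of smaller gain. These answers need not be consistent. The next lemma shows that they can be made consistent at the price of a factor 3.

**Lemma 12.** If no edge is balanced, then some $G\in\mathcal M$ has $g(s)\le3$ for all $s\in G$.

With uniform weights on the remaining targets, such a DAG may still be cheap to verify, because $k$ arcs can orient about $k^2/2$ targets by transitivity. We therefore discount targets whose endpoints have high degree.

Let $U\subseteq T$ be the set of remaining targets, and let $d(v)$ be the number of edges of $U$ at $v$. For a scale $\tau\ge1$, set
$$w(uv)=\frac1{\tau+d(u)}+\frac1{\tau+d(v)}\quad\text{for }uv\in U,\tag{2}$$
and $w=0$ outside $U$. The total weight is
$$M(U,\tau)=\sum_{v\in V}\frac{d(v)}{\tau+d(v)}.$$
Write $\lambda^*=\max_{G\in\mathcal M}\lambda(G,T)$.

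**Lemma 13.** If no edge is balanced for the weights (2), then $M(U,\tau)\le5\lambda^*$.

At scale $\tau=1$, every endpoint of $U$ contributes at least $1/2$ to $M$. So when balanced edges run out at that scale, the remaining targets lie on $O(\lambda^*)$ vertices, and we can afford to sort them. Lowering the scale gradually is what keeps the total overhead to a single logarithm.

**Algorithm 1 (Subset search with arc queries).**

1. Set $U=T$ and $L=\lceil\log_2t\rceil$.
2. For $j=L,L-1,\dots,0$, set $\tau=2^j$ and repeat the following while some edge of $\Gamma$ is balanced for the weights (2):
   - Query a balanced edge, and let $s$ be the answer.
   - Record the directions in $R(s)$, delete their edges from $U$, and recompute the weights.
3. Let $Z$ be the set of endpoints of $U$. Order it as $z_1,z_2,\dots$ so that the earlier neighbors of each $z_i$ form a clique $K_i$.
4. For each $i$ in turn, locate $z_i$ in the order that $G^*$ induces on $K_i$, by binary search.

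The algorithm does not need to know $\lambda^*$ or any of the benchmarks.

## 5 Conclusion and discussion

For arc queries, we determined the approximability of subset verification up to lower-order terms, and that of worst-case subset search up to a constant factor. Randomization saves at most a factor $O(\log t)$ in this model, whereas with interventions it can save a nearly linear factor. The results assume a correct essential graph and truthful answers, and we have not evaluated the algorithms experimentally.

Three questions remain. The first is the best constant in Theorem 9. The second is whether its sharper bound holds for all target sets; on complete graphs, this would match the randomized local sorting bound of [GKKS93] deterministically. The third is the effect of edge-dependent costs. On a complete DAG, verification with costs already contains the directed Steiner forest problem on acyclic graphs, so it calls for different methods.

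## Appendix A: Deferred proofs

### A.1 Arcs interact only through transitivity

The following lemma is used for both Theorem 4 and Lemma 12.

**Lemma 14.** Let $s_i=a_i\to b_i$, for $i$ modulo $k$, be arcs no two of which clash. Suppose $a_{i+1}\in\mathrm{Sh}(s_i)$ for all $i$. Then $a_{i+1}=b_i$ for all $i$, and the vertices $a_i$ form a clique.

*Proof.* We first show that for all $i$ and $j$,
$$a_j\in\mathrm{Sh}(s_i)\ \Longrightarrow\ a_j=b_i.\tag{3}$$
Suppose (3) fails. Then $a_j$ lies in a component $C$ of $\Gamma-N[a_i]$. Since $C$ is connected, avoids $N[a_i]$ and meets $\mathrm{Sh}(s_i)$, we have $C\subseteq\mathrm{Sh}(s_i)$.

We claim that $a_l\in C$ implies $\mathrm{Sh}(s_l)\subseteq C$. Otherwise, some induced path beginning with $a_l,b_l$ leaves $C$. Truncate it at its first vertex $y$ outside $C$. Then $y\in N[a_i]$, and $y\ne a_i$ because $a_i$ has no neighbor in $C$. All earlier vertices of the path lie outside $N[a_i]$, so appending $a_i$ gives an induced path. Thus $a_i\in\mathrm{Sh}(s_l)$. Since also $a_l\in C\subseteq\mathrm{Sh}(s_i)$, the arcs $s_i$ and $s_l$ clash. This proves the claim.

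By the claim, $a_l\in C$ implies $a_{l+1}\in C$. Starting from $a_j$, we reach $a_i\in C$, which is impossible. So (3) holds, and in particular $a_{i+1}=b_i$.

Now fix $j$ and suppose $a_{i+1}\in N[a_j]$ but $a_i\notin N[a_j]$. Then $a_{i+1}\ne a_j$, since $a_i\sim a_{i+1}$. So $a_i,a_{i+1},a_j$ is an induced path, contradicting (3). Going backwards around the sequence from $a_j$, every $a_i$ therefore lies in $N[a_j]$. ∎

**Proof of Theorem 4.** Suppose $G\in\mathcal M$ contains $a\to b$. As $G$ has no v-structure, every induced path beginning with $a,b$ is directed away from $a$. So $\mathrm{Sh}(a\to b)$ consists of proper descendants of $a$. Two clashing arcs in $G$ would thus create a directed cycle. This proves that both conditions are necessary.

For sufficiency, let $S$ satisfy both conditions, and induct on $|V|$. The empty graph is trivial.

Suppose some simplicial vertex $z$ is not the tail of any arc of $S$. Delete $z$. Shadows can only shrink, so by induction the remaining arcs of $S$ extend to a moral DAG on $\Gamma-z$. Adding $z$ as a sink gives a moral DAG that contains $S$.

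Otherwise, every simplicial vertex $a$ is the tail of some arc $s_a=a\to b$ in $S$. We claim that $\mathrm{Sh}(s_a)$ contains a simplicial vertex.

- If $N[b]\subseteq N[a]$, then $b$ itself is simplicial.
- If not, $b$ has a neighbor in some component $C$ of $\Gamma-N[a]$, and $C\subseteq\mathrm{Sh}(s_a)$. The chordal graph $\Gamma[C\cup N[a]]$ is not complete, so by (F2) it has two non-adjacent simplicial vertices. Since $N[a]$ is a clique, one of them lies in $C$. All neighbors of that vertex in $\Gamma$ lie in $C\cup N[a]$, so it is simplicial in $\Gamma$.

Start at any simplicial vertex, and repeatedly move from $a$ to a simplicial vertex of $\mathrm{Sh}(s_a)$. Some vertex eventually repeats, which gives a cyclic sequence as in Lemma 14. By that lemma, the sequence is a closed directed walk in $S$, a contradiction. ∎

**Proof of Corollary 5.** A single arc is consistent by Theorem 4. For consistent $S$, we have $u\to v\in R(S)$ exactly when $S\cup\{v\to u\}$ is inconsistent. By Theorem 4, this means that $v\to u$ clashes with an arc of $S$, or that $S$ contains a directed path from $u$ to $v$.

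When $S=\{s\}$, the second case means $s=u\to v$, which is also a clash. This gives the description of $R(s)$, and the formula for $R(S)$ follows. ∎

### A.2 Subset verification

**Proof of Lemma 6.** Since $T$ is nonempty, (1) has at least one covering constraint, so $\lambda(G,T)\ge1$.

Fix $e\in T$ and $z\in e$. The set $G\setminus W(e,z)$ contains no arc that orients $e$ alone, and no arc incident to $z$. By Corollary 5, it does not orient $e$. So there is a DAG $G'\in\mathcal M$ that reverses $e$ and agrees with $G$ outside $W(e,z)$.

A verifying set is not contained in $G'$, so it meets $W(e,z)$. Its indicator vector is therefore feasible for (1), which gives $\lambda(G,T)\le\mu(G,T)$.

Now take a randomized algorithm with error probability at most $1/3$. Let $p_s$ be the probability that it queries the edge of $s$ when the truth is $G$. Run it on $G$ and on $G'$ with the same coins. If the run on $G$ queries nothing in $W(e,z)$, the two runs give the same output, so one of them is wrong. This has probability at most $2/3$. Hence $\sum_{s\in W(e,z)}p_s\ge1/3$, and $3p$ is feasible for (1). Finally, $\sum_sp_s$ is at most the expected number of queries on $G$. ∎

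**Proof of Theorem 7.** By Corollary 5, the program (1) can be written down in polynomial time. Let $x$ be an optimal solution, of value $\lambda$. Put $c=\lceil\sqrt{H_t}\rceil$, and let $Z$ be the set of vertices whose incident arcs have total $x$-value at least $1/(c+1)$. Each arc has two endpoints, so $|Z|\le2(c+1)\lambda$.

*Targets inside $Z$.* Fix a topological order of $G$. For each $v\in Z$ with a parent in $Z$, select the arc into $v$ from its last parent $p(v)$ in $Z$. These at most $|Z|$ arcs form the Hasse diagram of $G[Z]$, as in [CS23].

Every arc $u\to v$ of $G[Z]$ is spanned by a directed path of selected arcs. This follows by induction on the position of $v$: either $u=p(v)$, or morality gives $u\to p(v)$. So the selected arcs orient every target inside $Z$.

*Other targets.* Each remaining target $e$ has an endpoint $z\notin Z$. The constraint for $(e,z)$ shows that the arcs which orient $e$ alone have total $x$-value at least $c/(c+1)$. So $(1+1/c)\,x$ is a fractional cover of these targets by the sets $R(s)$. By (F3), the greedy algorithm covers them with at most $H_t(1+1/c)\lambda$ arcs.

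In total, we select at most
$$(H_t+H_t/c+2c+2)\,\lambda\le\big(H_t+3\sqrt{H_t}+4\big)\,\lambda$$
arcs, and $\lambda\le\mu(G,T)$ by Lemma 6. ∎

### A.3 Subset search

**Proof of Lemma 12.** Call an arc *light* if its gain is at most 1, and *heavy* if its gain exceeds 3. By assumption, every edge has a light direction. Since $s\in R(s)$, every edge has weight at most 1. We need two properties of gains.

(a) *If $s'\in R(s)$, then $g(s')\le g(s)$.* Every DAG of $\mathcal M$ that contains $s$ also contains $s'$, so $R(s')\subseteq R(s)$.

(b) *If $a,b,c$ form a triangle and $a\to b$ and $b\to c$ are light, then $a\to c$ is not heavy.* The two light arcs do not clash, because $a\notin\mathrm{Sh}(b\to c)$. So they are consistent by Theorem 4, and they force $a\to c$. By Corollary 5,
$$R(a\to c)\subseteq R(\{a\to b,\ b\to c\})=R(a\to b)\cup R(b\to c)\cup\{a\to c\}.$$
Each of the three sets on the right has weight at most 1.

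Let $B$ be the set of reverses of heavy arcs. Every arc of $B$ is light. We show that $B$ is consistent.

If $s,s'\in B$ clash, then the reverse of $s'$ lies in $R(s)$. That arc is heavy while $s$ is light, contradicting (a).

Suppose $B$ has a directed cycle $v_1\to v_2\to\dots\to v_k\to v_1$. As $B$ has no clash, we have $k\ge3$, and the $v_i$ form a clique by Lemma 14. We show by induction that $v_1\to v_i$ is light for $2\le i\le k$. The case $i=2$ holds because $v_1\to v_2\in B$.

Assume that $v_1\to v_i$ is light, where $i<k$. If $v_{i+1}\to v_1$ were light, then (b) would show that $v_{i+1}\to v_i$ is not heavy. This contradicts $v_i\to v_{i+1}\in B$. So the other direction, $v_1\to v_{i+1}$, is light.

In particular, $v_1\to v_k$ is light. But it is also heavy, since $v_k\to v_1\in B$. So $B$ has no directed cycle.

By Theorem 4, some $G\in\mathcal M$ contains $B$. This DAG has no heavy arc. ∎

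**Proof of Lemma 13.** Take $G$ from Lemma 12, and let $x$ be an optimal solution of (1) for $(G,T)$. For each $e\in U$ and $z\in e$, multiply the constraint for $(e,z)$ by $1/(\tau+d(z))$, and add the results. The right-hand sides sum to $M(U,\tau)$.

Consider the coefficient of $x_s$, where $s=a\to b$. The pairs $(e,z)$ for which $R(s)$ orients $e$ contribute $g(s)\le3$. The pairs with $z\in\{a,b\}$ contribute at most
$$\frac{d(a)}{\tau+d(a)}+\frac{d(b)}{\tau+d(b)}\le2.$$
Hence $M(U,\tau)\le5\lambda(G,T)\le5\lambda^*$. ∎

The DAG $G$ in this proof need not agree with the answers received so far. It serves only to certify a lower bound on $\lambda^*$.

**Proof of Theorem 9.** We analyze Algorithm 1.

*Correctness.* Every answer $s$ lies in $G^*$, so $R(s)\subseteq G^*$ and all recorded directions are correct. The order in Step 3 is obtained from (F2) by repeatedly deleting a simplicial vertex of $\Gamma[Z]$ and reversing the deletion order.

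When Step 4 reaches $z_i$, all edges among $z_1,\dots,z_{i-1}$ have known directions. Since $G^*$ orders the clique $K_i\cup\{z_i\}$ linearly, binary search orients all edges between $z_i$ and $K_i$ with at most $\lceil\log_2(|K_i|+1)\rceil$ queries. So Step 4 learns $G^*[Z]$, which contains every remaining target.

*Cost of Step 2.* Consider the potential
$$\Psi=\sum_{v\in V}\ln\Big(1+\frac{d(v)}{\tau}\Big)\ \ge\ 0.$$
Initially $\tau\ge t$, so $\Psi\le\sum_v d(v)/\tau\le2$.

Suppose an answer $s$ deletes $r(v)$ edges of $U$ at each vertex $v$. Using $-\ln(1-y)\ge y$, the potential drops by
$$-\sum_v\ln\Big(1-\frac{r(v)}{\tau+d(v)}\Big)\ \ge\ \sum_v\frac{r(v)}{\tau+d(v)}\ =\ g(s)\ >\ 1.$$
When $\tau$ is halved, the potential rises by
$$\sum_v\ln\Big(1+\frac{d(v)}{\tau+d(v)}\Big)\ \le\ M(U,\tau).$$
Let $M_j$ be the value of $M(U,2^j)$ when the loop at scale $2^j$ ends. By Lemma 13, $M_j\le5\lambda^*$. So the number of queries in Step 2 is at most
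$$2+\sum_{j=1}^LM_j\ \le\ 2+5\lambda^*L.\tag{4}$$

*Cost of Step 4.* Each vertex of $Z$ contributes at least $1/2$ to $M_0$, so $|Z|\le10\lambda^*$. Also $|K_i|+1\le|Z|\le2t\le2^{L+1}$. So Step 4 makes at most $10\lambda^*(L+1)$ queries.

Since $\lambda^*\ge1$, the total is at most $15\lambda^*(L+1)$. The first bound now follows from Lemma 6. The running time is polynomial, because the sets $R(s)$ can be computed from shadows and all gains are rational numbers of polynomial length.

*Node-induced targets.* Note that $\lambda^*\le\mu^{\max}(T)\le t$, and put $J=\lceil\log_2(t/\lambda^*)\rceil$. We always have $M_j\le2t/2^j$. Using this for $j>J$, the sum in (4) is at most $5\lambda^*J+2\lambda^*$.

Every edge of $\Gamma[Z]$ is now a target, so $\sum_i|K_i|\le t$. If $Z$ is nonempty, concavity bounds the cost of Step 4 by
$$|Z|\big(1+\log_2(1+t/|Z|)\big).$$
This expression increases with $|Z|$, and $|Z|\le10\lambda^*$. So the total cost is $O\big(\lambda^*(1+\ln(t/\lambda^*))\big)$. The function $y\mapsto y(1+\ln(t/y))$ increases on $(0,t]$, so we may replace $\lambda^*$ by $\mu^{\max}(T)$. ∎

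### A.4 Lower bounds

A moral DAG on a tree points away from a single source, and any vertex can be that source.

**Proof of Lemma 8.** Let $G_0$ have the center as its source, and let $G_i$ have leaf $i$ as its source. The arc leaving leaf $i$ forces all other arcs, so $\mu(G_i,T)=1$.

Fix the coins of the algorithm. The DAGs $G_0$ and $G_i$ differ only on edge $i$. So on $G_0$ the algorithm must query all $t$ edges, and on $G_i$ it makes the same queries up to and including edge $i$. Its average cost over $i=1,\dots,t$ is therefore at least $(t+1)/2$. Taking expectations over the coins proves the claim. ∎

**Proof of Lemma 10.** Let $\Gamma$ consist of $k$ disjoint paths with $r$ edges each, so that $|\mathcal M|=(r+1)^k$. Each path needs at least one arc, and the at most two arcs leaving its source suffice. Thus $k\le\mu^{\max}(T)\le2k$.

Take an algorithm with error probability at most $1/3$ and worst-case expected cost $q$. By Markov's inequality, on every DAG it stops within $6q$ queries with the correct output with probability at least $1/2$. So for some fixed coins, it does this on at least half of $\mathcal M$. A binary decision tree has at most $2^{6q}$ leaves of depth at most $6q$. Hence $2^{6q}\ge(r+1)^k/2$. ∎

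**Proof of Theorem 11.** Let $\mathcal A$ be a set cover instance on a universe $X$, with optimum $k$. Give the elements distinct names of $\ell=\lceil\log_2|X|\rceil$ bits, and let $X_i$ be the set of elements whose $i$-th bit is 1. Define
$$\mathcal A^+=\mathcal A\cup\{A\cap X_i:\ A\in\mathcal A,\ 1\le i\le\ell\}.$$
Every member of $\mathcal A^+$ is contained in a member of $\mathcal A$.

*Construction.* The graph $\Gamma$ consists of the independent set $X$ and the clique
$$K=\{h\}\cup\{p_A,q_A: A\in\mathcal A^+\}.$$
Each $x\in X$ is adjacent to $h$, to $p_A$ whenever $x\in A$, and to $q_A$ whenever $x\notin A$. This is a split graph, so it is chordal. Let $T=\{hx:x\in X\}$, which is an induced star with $t=|X|$ edges.

For distinct $a,b\in K$, we have
$$\mathrm{Sh}(a\to b)\cap X=\{x: x\sim b,\ x\not\sim a\}.$$
For every $x$ in this set, $x,h,a$ is an induced path. So $x\to h$ clashes with $a\to b$, and $h\to x\in R(a\to b)$. In particular:

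- $q_A\to p_A$ orients the targets of all elements of $A$;
- $p_A\to q_A$ orients the targets of all elements outside $A$.

Let $G_0\in\mathcal M$ be given by an order that lists $h$, then all $q_A$, then all $p_A$, and finally $X$.

*Verification.* The arcs $q_A\to p_A$ of a cover form a verifying set for $(G_0,T)$.

Conversely, let $S$ be a verifying set for $(G_0,T)$. By Corollary 5, each $h\to x$ follows from a single arc of $S$, or from a directed path in $S$ whose last arc has head $x$. In both cases, $x\in\mathrm{Sh}(s)$ for some $s\in S$. Every arc $s$ of $G_0$ falls into one of four cases:

- If its head is $x\in X$, then $\mathrm{Sh}(s)\cap X=\{x\}$.
- If its head is $p_A$, then $\mathrm{Sh}(s)\cap X\subseteq A$.
- If $s=q_A\to q_{A'}$, then $\mathrm{Sh}(s)\cap X\subseteq A$.
- If $s=h\to q_A$, then $\mathrm{Sh}(s)\cap X=\emptyset$.

So $S$ yields, in polynomial time, a cover by at most $|S|$ members of $\mathcal A$. Hence $\mu(G_0,T)=k$, and part 1 follows from (F4).

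*Search.* We claim that $\mathrm{Det}(T)\le k+\ell+1$. First query $p_Aq_A$ for each $A$ in an optimal cover. If every answer is $q_A\to p_A$, all targets are oriented.

Otherwise some answer is $p_A\to q_A$, and only targets of elements of $A$ remain. Query the $\ell$ pairs that belong to the sets $A\cap X_i$. Any two elements of $A$ are separated by one of these sets, and either answer for that set orients the target of one of the two. So at most one target remains, and we query it directly. This proves the claim.

Suppose an algorithm as in part 2 exists. Given a set cover instance with $m$ elements and optimum $k_0$, apply the construction to $r=\lceil\ln^2m\rceil$ disjoint copies of it. Then $k=rk_0$ and $t=rm$. As $m\to\infty$, we get
$$\ln t=(1+o(1))\ln m\qquad\text{and}\qquad\mathrm{Det}(T)\le k+\ell+1=(1+o(1))\,rk_0.$$

Run the algorithm, answering its queries according to $G_0$. Since it is always correct, the answers form a verifying set for $(G_0,T)$. Convert them into a cover, and keep the copy that is covered by the fewest sets. This covers the original instance with at most $(1-\varepsilon+o(1))\ln m\cdot k_0$ sets in polynomial time, contradicting (F4). ∎
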